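# A Short Proof of the Fair Matching Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bipartite graph with $n$ vertices and $m$ edges in which each vertex ranks its neighbors, possibly with ties. A *fair* matching is a maximum matching that uses the worst rank as rarely as possible, then the second worst, and so forth. Huang, Kavitha, Mehlhorn and Michail proved that one can be found in $\tilde O(r^*m\sqrt n)$ time, or in $\tilde O(r^*n^\omega)$ time with high probability. Here $r^*$ is the worst rank in a fair matching and $\omega$ is the matrix multiplication exponent.

We derive this theorem from two short lemmas, using the same standard subroutines for perfect matchings and shortest paths with constant weights. The graph is doubled once, and after that the algorithm only deletes edges. The critical vertex sets and the generalized vertex cover problem of the original proof are not needed. The method also gives their bounds for rank-maximal matchings and fair b-matchings in bipartite graphs.

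**Keywords and phrases** Matching with preferences, fair matching, rank-maximal matching, lexicographic optimization

## 1 Introduction

Let $G=(A\cup B,E)$ be a bipartite graph in which every vertex gives each of its neighbors a rank in $\{1,\dots,r\}$. Rank 1 is the best, and several neighbors may share a rank. We write $n=|A\cup B|$ and $m=|E|\ge 1$. Ranks are positions in preference lists, so $r\le n$. We discard isolated vertices, so $n\le 2m$.

▶ **Definition 1.** Among the maximum cardinality matchings of $G$, keep those with the fewest vertices matched to a rank $r$ neighbor. Among these, keep those with the fewest vertices matched to a rank $r-1$ neighbor, and continue down to rank 1. The matchings that remain are *fair*.

All fair matchings have the same worst rank, which we call $r^*$. Fairness can be encoded in a single weight function, but the weights are then of order $n^r$, which makes the fast matching algorithms expensive. Huang, Kavitha, Mehlhorn and Michail [8, Theorem 11] avoided these weights and obtained the running times $\tilde O(r^*m\sqrt n)$ and, with high probability, $\tilde O(r^*n^\omega)$. We give a simpler proof of both bounds.

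**The original technique.** The algorithm of [8] optimizes one rank at a time. It describes the matchings that are optimal so far by a subgraph and a set of *critical* vertices that must be matched. To update this description, it solves a generalized vertex cover problem in which only the critical vertices may take negative values.

These sign constraints account for most of the proof. The graph is split by reachability, an initial cover is built and checked, and the cover is repaired by a shift (Lemmas 6 and 7 and Theorem 8 in the conference version). A feasibility lemma and an induction based on LP duality then give correctness (Lemmas 9 and 10).

**The simplification.** We take two copies of $G$, join each vertex to its copy, and carry out the whole optimization on the perfect matchings of this graph. Dual variables for perfect matchings have no sign constraints, so shortest path distances can be used as they are. A subgraph alone now describes the solutions that are optimal so far. We return to $G$ only at the end, through one inequality.

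The proof consists of that inequality (Lemma 3), a telescoping sum (Lemma 4), and the search for $r^*$. It uses no lemma of [8], and it needs neither the LP duality theorem nor total unimodularity.

### 1.1 Background

Fair matchings were studied by Sng [16] under the name *generous maximum matchings*. Rank-maximal matchings with one-sided preferences were studied by Irving et al. [10]. The paper [8] grew out of the preprints [7, 12]. It also has a second technique, used for b-matchings, which keeps the numbers small inside a cost-scaling algorithm. That technique does not give the matrix multiplication bound. Later work treats project allocation [11] and soft quotas [15] by network flows.

Our ingredients are known:

- Treating one rank at a time, and the way $r^*$ is found, come from [8].
- Doubling a graph is folklore. It appears in [8] too, but only to solve the primal problem within an iteration. The dual problem and the invariant there stay in $G$.
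- Lemma 4 is classical. Describing optimal assignments by tight edges goes back to Egerváry [3], and computing duals by shortest paths goes back to Iri [9]. Lemma 7 is the standard analogue for flows [1]. We prove both in full.
- The closest work besides [8] is by Valencia and Vargas [17]. They pass to the tight subgraph in order to optimize a second objective. They handle graphs without perfect matchings by doubling, with joining edges whose weight grows with the graph. They do not consider fair matchings.

Our contribution is the observation that a single doubling, with constant costs, serves all the ranks, and that this removes the technical core of [8].

*Organization of the paper.* Section 2 introduces the doubled graph. Section 2.1 handles one cost function, and Section 2.2 proves the main theorem and its rank-maximal variants. Section 3 treats b-matchings.

## 2 The combinatorial technique for fair matchings

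We regard being unmatched as having rank $\infty$.

▶ **Definition 2.** For a matching $M$ of $G$, let $p_k(M)$ be the number of vertices matched to a neighbor to which they give rank $k$. Let $p_\infty(M)$ be the number of unmatched vertices. The *profile* of $M$ is
$$p(M)=\big(p_\infty(M),\,p_r(M),\dots,p_1(M)\big).$$

A matching is fair exactly when its profile is minimum in the lexicographic order $\preceq$. This order is total, and it is preserved when the same vector is added to both sides.

The *double* of $G$ consists of $G$, a disjoint copy $G'$ with the same ranks, and a *link* $vv'$ between each vertex $v$ and its copy $v'$. The two ends of a link give each other rank $\infty$. The double is bipartite, with sides $A\cup B'$ and $B\cup A'$. It has $2n$ vertices and $2m+n$ edges, and its links form a perfect matching.

For an edge $e$ of the double and $k\in\{\infty,r,\dots,1\}$, put
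$$c_k(e)=\text{the number of ends of $e$ that give rank $k$ to the other end}.$$
Thus $c_k(e)\in\{0,1,2\}$. Functions on edges are extended to edge sets by summation. The *cost vector* of a perfect matching $P$ is $\mathbf c(P)=(c_\infty(P),c_r(P),\dots,c_1(P))$.

▶ **Lemma 3.** *If $P$ is a perfect matching of the double with lexicographically minimum cost vector, then $P\cap E$ is a fair matching of $G$.*

**Proof.** Let $M_1=P\cap E$, and let $M_2$ be the matching of $G$ whose copy is the part of $P$ in $G'$. A vertex is covered by a link of $P$ exactly when it is unmatched within its own copy. Hence
$$\mathbf c(P)=p(M_1)+p(M_2).\tag{1}$$
Let $M^*$ be fair. Using $M^*$ in both copies, and links at the remaining vertices, gives a perfect matching with cost vector $2p(M^*)$. Therefore
$$p(M_1)+p(M^*)\;\preceq\;p(M_1)+p(M_2)\;=\;\mathbf c(P)\;\preceq\;2p(M^*).$$
So $p(M_1)\preceq p(M^*)$, and $M_1$ is fair. ◀

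We use two published subroutines, both of which [8] also uses. In each, the input graph has $O(n)$ vertices, $O(m)$ edges, and integer weights in $[-2,2]$.

**(A)** *In a bipartite graph that has a perfect matching, a minimum weight perfect matching can be found in $O(m\sqrt n\log n)$ time* [4], *or in $\tilde O(n^\omega)$ time with high probability* [14] (see also [2, Section 6]).

**(B)** *In a digraph without negative cycles, the distances from a given source can be found in $O(m\sqrt n)$ time* [5], *or in $\tilde O(n^\omega)$ time with high probability* [13, 18].

Negative weights do not matter in (A), since adding a constant to all weights preserves the optimal perfect matchings. "With high probability" means with failure probability at most $n^{-\gamma}$, for any constant $\gamma$ fixed in advance.

### 2.1 Solving the dual problem

▶ **Lemma 4.** *Let $H$ be a spanning subgraph of the double that has a perfect matching, and let $c$ give its edges integer costs in $[-2,2]$. With one call to (A), one call to (B) and $O(m)$ further time, we can find a spanning subgraph $\mathsf{Prune}(H,c)$ of $H$ whose perfect matchings are exactly the minimum cost perfect matchings of $H$.*

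**Proof.** Let $L$ and $R$ be the sides of $H$, and write each edge as $uv$ with $u\in L$ and $v\in R$. Find a minimum cost perfect matching $P$ by (A). Form a digraph with

- an arc $u\to v$ of length $c(uv)$ for every edge $uv$ of $H$;
- an arc $v\to u$ of length $-c(uv)$ for every $uv\in P$;
- an arc of length 0 from a new source to every vertex of $H$.

A simple directed cycle is of one of two kinds. Either it goes back and forth along one edge of $P$ and has length 0, or it follows a $P$-alternating cycle $C$ and has length $c(P\oplus C)-c(P)\ge0$. So there is no negative cycle, and (B) gives the distances $d(\cdot)$ from the source.

Define the *slack* of an edge by
$$s(uv)=c(uv)+d(u)-d(v).$$
The arc $u\to v$ shows that $s(uv)\ge 0$. For $uv\in P$, the arc $v\to u$ shows that $s(uv)\le0$. Thus $s(P)=0$.

A perfect matching $Q$ of $H$ covers each vertex once. Hence $s(Q)-c(Q)=\sum_{u\in L}d(u)-\sum_{v\in R}d(v)$, which does not depend on $Q$. It follows that
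$$c(Q)-c(P)=s(Q)-s(P)=s(Q).$$
Slacks are nonnegative, so $Q$ has minimum cost if and only if all its edges have slack 0. Let $\mathsf{Prune}(H,c)$ consist of the edges of slack 0. ◀

### 2.2 The main algorithm

Let $\nu(\cdot)$ denote the maximum size of a matching. Let $G_k$ be the spanning subgraph of $G$ formed by the edges whose two ranks are both at most $k$. Its edges keep their ranks.

1. Compute $\nu(G)$. Then compute $\nu(G_1),\nu(G_2),\dots$ up to the first index $t$ with $\nu(G_t)=\nu(G)$.
2. Let $H$ be the double of $G_t$. For $k=\infty,t,t-1,\dots,1$, replace $H$ by $\mathsf{Prune}(H,c_k)$.
3. Find any perfect matching $P$ of $H$ and return $P\cap E$.

We first check Step 1. A maximum matching of $G_t$ is maximum in $G$ and uses no rank worse than $t$. By Definition 1, every fair matching of $G$ therefore lies in $G_t$. None lies in $G_{t-1}$, because $\nu(G_{t-1})<\nu(G)$. Hence $t=r^*$, and $G$ and $G_t$ have the same fair matchings.

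By Lemma 4, each round of Step 2 keeps exactly those of the current perfect matchings that minimize $c_k$. In particular, at least one always survives. This is the definition of lexicographic minimization, so $P$ has minimum cost vector in the double of $G_t$. Lemma 3, applied to $G_t$, shows that $P\cap E$ is fair. Pruning may treat the two copies differently, but this does no harm, since Lemma 3 is applied to the unpruned double.

It remains to count the work. The least number of links in a perfect matching of the double of $G_k$ is $n-2\nu(G_k)$. So each value in Step 1 takes one call to (A), with cost $c_\infty$. Step 2 has $r^*+1$ rounds, and Step 3 takes one more call to (A). In total there are $O(r^*)$ calls to (A) and (B), and $O(r^*m)$ further work. Since $r^*\le n$, a union bound shows that all the randomized calls succeed with high probability. This proves the main theorem.

▶ **Theorem 5** ([8, Theorem 11]). *In a bipartite graph with $n$ vertices, $m$ edges and two-sided preferences with ties, a fair matching can be found deterministically in $O(r^*m\sqrt n\log n)$ time, or in $\tilde O(r^*n^\omega)$ time with high probability. Here $r^*$ is the worst rank in a fair matching, and it need not be known in advance.*

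The same two lemmas handle the other profiles considered in [8]. A matching is *rank-maximal* if it lexicographically minimizes $(-p_1,\dots,-p_r)$. It is *maximum cardinality rank-maximal* if it lexicographically minimizes $(p_\infty,-p_1,\dots,-p_r)$.

▶ **Theorem 6** ([8, Theorem 12]). *In the setting of Theorem 5, a matching of either kind can be found within the same time bounds, where $r^*$ is now the worst rank in a matching of that kind.*

**Proof.** Define cost vectors with the corresponding coordinates and signs. Identity (1) holds coordinate by coordinate, so the proof of Lemma 3 applies unchanged. It also shows that the minimum cost vector is twice the vector of an optimal matching of $G$.

Let $H$ be the double of $G$. In the maximum cardinality case, first prune it with $c_\infty$. In round $k=1,2,\dots$, prune $H$ with $-c_k$. Then use (A) to find a perfect matching $P$ of $H$ that maximizes $c_{>k}=c_{k+1}+\dots+c_r$. This function counts the ends of an edge that give a finite rank greater than $k$, so its values lie in $\{0,1,2\}$. If $c_{>k}(P)=0$, stop and return $P\cap E$.

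After round $k$, the perfect matchings of $H$ are those that are optimal in the coordinates treated so far. They include the fully optimal ones. If we stop, all of them vanish in the remaining coordinates, so all are optimal and the output is correct.

We stop by round $r^*$ at the latest. Indeed, the minimum cost vector vanishes at all finite ranks beyond $r^*$, so a survivor of that round with $c_{>r^*}(P)>0$ would have a smaller vector. ◀

## 3 The fair b-matching problem

Now each vertex $v$ has a positive integer capacity $q(v)$, which we may assume is at most its degree. A *b-matching* is a set $M\subseteq E$ with at most $q(v)$ edges at each $v$. It is *fair* if it lexicographically minimizes $(-|M|,c_r(M),\dots,c_1(M))$. In [8] this problem is solved by a separate scaling algorithm on exponentially large costs. We only need the flow version of Lemma 4.

Direct the edges of $E$ from $A$ to $B$, with flow bounds $[0,1]$. Add a vertex $z$, an arc $z\to a$ with bounds $[0,q(a)]$ for each $a\in A$, and an arc $b\to z$ with bounds $[0,q(b)]$ for each $b\in B$. The feasible integral circulations correspond to the b-matchings.

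Let $c_0=-1$ on $E$, and let $c_0,c_1,\dots,c_r$ vanish on the new arcs. We must lexicographically minimize $(c_0,c_r,\dots,c_1)$. In place of (A) we use the algorithm of Goldberg and Tarjan [6], on which [8] also builds.

**(C)** *In a network with $n+1$ vertices, $m+n$ arcs, integer bounds and integer costs in $[-2,2]$, given a feasible integral circulation, an integral circulation of minimum cost can be found in $O(mn\log(n^2/m)\log n)$ time and $O(m)$ space.*

▶ **Lemma 7.** *In the setting of (C), and within the same time and space, we can tighten the bounds so that the feasible circulations become exactly those that had minimum cost.*

**Proof.** Let $c$ be the cost function and $x$ the circulation found by (C). Form the residual digraph as follows. For each arc $e=(u,v)$, include $u\to v$ with length $c(e)$ if $x(e)$ is below its upper bound. Include $v\to u$ with length $-c(e)$ if $x(e)$ is above its lower bound. There is no negative cycle, since sending one unit around it would improve $x$.

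Add a source with arcs of length 0 to all vertices. Compute the distances $d$ by the Bellman–Ford algorithm, in $O(mn)$ time and $O(m)$ space, and put $s(e)=c(e)+d(u)-d(v)$. For every feasible circulation $y$, flow conservation gives
$$\sum_e c(e)\big(y(e)-x(e)\big)=\sum_e s(e)\big(y(e)-x(e)\big).$$
If $y(e)>x(e)$, then $u\to v$ is a residual arc, so $s(e)\ge0$. If $y(e)<x(e)$, then $v\to u$ is a residual arc, so $s(e)\le 0$. Every term on the right is therefore nonnegative.

Thus $y$ has minimum cost if and only if $y(e)=x(e)$ whenever $s(e)\ne0$. Set both bounds of each such arc to $x(e)$. ◀

Let $r^*$ be the worst rank in a fair b-matching. Step 1 of Section 2.2 finds it, by the same argument. Here $\nu$ denotes the maximum size of a b-matching, and each value of $\nu$ takes one call to (C) with cost $c_0$.

Set the upper bounds of the edges of $E$ outside $G_{r^*}$ to 0. Then apply Lemma 7 with $c_0,c_{r^*},\dots,c_1$ in turn. The first round starts from the zero circulation, and each later round starts from the previous optimum. The last optimum is lexicographically minimum, so it is a fair b-matching. Between rounds we store only the ranks, the current bounds and one circulation. We obtain [8, Theorem 13], with $r^*$ in place of $r$.

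▶ **Theorem 8.** *In a bipartite graph with $n$ vertices, $m$ edges, two-sided preferences with ties and positive integer vertex capacities, a fair b-matching can be found in $O(r^*mn\log(n^2/m)\log n)$ time and $O(m)$ space, where $r^*\le r$ is the worst rank that it uses.*
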